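# Opponent-aware Hopping Against Repeater Jammers with Bounded Storage: An Inverse-Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learned anti-jamming strategies usually bound regret, often against a jammer that follows a fixed rule. This paper bounds the jamming itself and restricts the jammer's storage instead of its rule. A radar sends $M$ subpulses per pulse on $L$ carriers and monitors $w\ge M$ carriers without error. A repeater jammer stores at most $r$ carriers recorded in earlier subpulses and can emit only those. Its strategy is otherwise arbitrary. For $M\le L/4$ and one emitted carrier at a time, we show that the minimax long-run fraction of jammed subpulses is $\Theta(L^{-1}\min\{1,Mr/w\})$. For $w=L$, $r\to\infty$ and $Mr/L\to0$, it is $(1+o(1))Mr/L^2$. Thus, for fixed $M$ and $r$, observing the jammer turns the classical rate $1/L$ into a rate of order $1/L^2$. A shuffling algorithm that does not know $r$ attains the sharp constant. With long secret waveforms and $w=L$, a bound of the same form holds against jammers that process their recordings arbitrarily within a bounded number of bits.

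## I. Introduction

Jammers built on digital radio frequency memory (DRFM) record a radar's signals and send back coherent copies [2]. The standard defense is to vary the carrier or the waveform [3], [4]. If the radar hops uniformly over $L$ choices, a jammer that emits one choice at a time hits at most a fraction $1/L$ of the transmissions.

Learning and game-theoretic methods aim to do better by adapting to the jammer [5], [6]. Liu, Pu, Li and Luo [1] study a subpulse-level agile radar that extracts the jammer's action after each pulse. For a jammer following a fixed rule on a history space $\mathcal H$, they give a universal regret bound of $\tilde O(\sqrt{N|\mathcal H|})$ over $N$ pulses. They also ask which structure makes effective anti-jamming possible, and observe that the jammer's intelligence is too vague an answer.

Regret bounds answer this only in part. The size of $\mathcal H$ is exponential in the history length, and a jammer that learns need not follow such a rule. Moreover, small regret is compatible with heavy jamming, since the comparator faces the jamming that the radar provoked. Policy regret corrects this [7], but can be exponential in the memory length [8]. We therefore ask: *how rarely can a radar be hit when the jammer is arbitrarily intelligent and only its storage is limited?*

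The closest work we know is the card guessing game of Menuhin and Naor [9]. A dealer goes once through a deck, facing a guesser with bounded memory. They show that the dealer benefits from setting aside guessed cards. Our first algorithm uses that idea, together with the phases of marking algorithms for paging [10]. Our treatment of general processing uses a counting argument in the spirit of [9] and of the bounded-storage model [11]. In [9] the guesser may name any card, so it can always score once per pass, which is rate $1/L$. Here the jammer must hold what it emits, and the radar may reuse carriers in any pattern. The main difficulty is the converse, which must cover all such patterns. The contributions are as follows.

- **Minimax hit rate.** For single-tone repeaters and $M\le L/4$, we determine the rate up to absolute constants for every storage size and every number of monitored carriers.
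- **Sharp constant.** Under full monitoring, with $r\to\infty$ and $Mr/L\to0$, the rate is $(1+o(1))Mr/L^2$. One explicit jammer enforces it against every radar.
- **Arbitrary processing.** For uniformly random waveforms that must be reproduced exactly, arbitrary processing gains at most a factor $2+o(1)$ over plain replay, in the regime of Corollary 1.

Section II gives the model and Section III the main result. Section IV presents the strategies of both players, Section V evaluates the bounds, and Section VI concludes. The proofs are in the Appendix.

**Notations:** Script letters denote finite sets, $[M]=\{1,\dots,M\}$, $x_+=\max\{x,0\}$, and $\mathbb 1(\cdot)$ is an indicator.

## II. System Model

### A. Signal and Cost Model

As in [1], pulse $n$ is a tuple $a_n=(a_{n,1},\dots,a_{n,M})\in\mathcal F^M$, where $|\mathcal F|=L$. We call the elements of $\mathcal F$ carriers, although they may be any separable waveforms. A subpulse is *hit* if the jammer emits its carrier during that subpulse. The SINR-based cost of [1] is a nondecreasing affine function of the number of hits in a pulse, so it suffices to count hits.

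In each pulse the receiver monitors at most $w$ carriers, including those transmitted, where $M\le w\le L$. A receiver that filters only at its own carriers is covered by $w=M$. The action-modeling and opponent-modeling algorithms of [1] use the jammer's whole action, which corresponds to $w=L$.

### B. Repeater Jammer

**Definition 1 (Repeater).** A repeater with storage $r\ge1$ keeps a hidden set $\mathcal C\subseteq\mathcal F$, initially empty, and plays according to Protocol 1. It is *single-tone* if it emits at most one carrier at a time, as in [1]. Without that restriction it is *multi-tone*.

> **Protocol 1.** For $n=1,\dots,N$:
> 1. The radar chooses $a_n$ and a monitored set $\mathcal W_n\supseteq\{a_{n,1},\dots,a_{n,M}\}$ with $|\mathcal W_n|\le w$.
> 2. For $m=1,\dots,M$, the jammer emits a set $\mathcal B_{n,m}\subseteq\mathcal C$. It then sees $a_{n,m}$ and replaces $\mathcal C$ by any subset of $\mathcal C\cup\{a_{n,m}\}$ of size at most $r$.
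> 3. The radar observes $\mathcal B_{n,m}\cap\mathcal W_n$ for all $m\in[M]$.

Both players have private randomness, unlimited computation and perfect recall of their observations. The jammer does not see $\mathcal W_n$. It may react within a pulse and may keep a recording indefinitely.

**Remark 1 (Scope).** A rule of [1] that emits only carriers present in its length-$k$ history needs storage at most $(2k+1)M$. Our upper bounds allow any initial content of $\mathcal C$, so they cover such rules. A jammer that synthesizes carriers at will is not a repeater. By emitting a uniformly random carrier it forces rate $1/L$, so some restriction is necessary for any improvement. Section IV-C shows how secret waveforms impose one.

## III. Minimax Formulation

Let $J_N$ be the number of hits in the first $N$ pulses. The long-run hit rate of a pair of strategies is $\limsup_N\mathbb E[J_N]/(MN)$.

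**Definition 2 (Minimax hit rate).** With the supremum over single-tone repeaters with storage $r$, let
$$V=\limsup_{N\to\infty}\ \inf_{\text{radar}}\ \sup_{\text{jammer}}\ \frac{\mathbb E[J_N]}{MN}.$$

**Theorem 1 (Minimax hit rate).**

(a) If $M\le L/4$, then for all $r\ge1$ and $M\le w\le L$,
$$\frac1{50L}\min\Big\{1,\frac{Mr}{w}\Big\}\le V\le\frac{12}{L}\min\Big\{1,\frac{Mr}{w}\Big\}.$$

(b) If $w=L$, $r\to\infty$ and $Mr/L\to0$, then
$$V=(1+o(1))\frac{Mr}{L^2}.$$
The same formula holds when multi-tone repeaters are allowed.

**Remark 2 (Value of observing the jammer).** At $w=M$, one stored carrier already forces a rate of order $1/L$. Hence no method that learns only from its own SINR can beat uniform hopping by more than a constant factor in the worst case. Monitoring begins to change the order at $w\approx Mr$, and beyond that point the rate is inversely proportional to $w$.

## IV. Proposed Algorithms

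### A. Shuffle and Discard

Algorithm 1 maintains a deck $\mathcal D$ of carriers. A *phase* is the interval between two refills of the deck.

> **Algorithm 1: Shuffle and Discard.** Set $\mathcal D=\mathcal F$. In each pulse:
> 1. If $|\mathcal D|<M$, reset $\mathcal D=\mathcal F$.
> 2. Put $\mathcal D$ in a fresh uniformly random order. Transmit the first $M$ carriers and monitor the first $\min\{w,|\mathcal D|\}$.
> 3. Delete from $\mathcal D$ the transmitted carriers and every carrier on which the jammer was observed.

**Theorem 2 (Bound for Algorithm 1).** If $r+M\le L$, then against every multi-tone repeater with storage $r$ and for every $N$,
$$\mathbb E[J_N]\le Mr\Big(\frac1{L-r+1}+\frac{\mathbb 1(w<L)}{w}\Big)\Big(1+\frac{MN}{L-r-M+1}\Big).$$

**Proof sketch.** Only the carriers stored at the start of a phase can be hit during it. Emitting one of them risks its deletion. A supermartingale shows that waiting for the deck to shrink does not help the jammer. See Appendix A.

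### B. Matching Jammers

Both jammers below restart with empty storage after each *epoch* of $T$ pulses. Neither depends on the radar's strategy.

**Theorem 3 (Sampling jammer).** For all $r\ge1$ and $M\le w\le L$, there is a single-tone repeater with storage $r$ that, against every radar, hits an expected fraction at least $\frac1{50L}\min\{1,Mr/w\}$ of the subpulses in each epoch of $T=\lceil4L/M\rceil$ pulses.

**Proof sketch.** The jammer records at random times and replays each recording rarely enough that the radar usually misses it. See Appendix B.

The sharp constant needs a different jammer. The radar may concentrate on a few carriers, hold others in reserve, and learn from every replay. Throughout, the jammer must use almost all of its storage without exceeding it.

**Theorem 4 (Asymptotically optimal jammer).** For every $\varepsilon\in(0,1/9)$ there is $\delta>0$ with the following property. If $r\ge1/\delta$ and $Mr\le\delta L$, there is a single-tone repeater with storage $r$ that, against every radar and for every $w$, hits an expected fraction at least
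$$(1-9\varepsilon)\frac{Mr}{L^2}$$
of the subpulses in each epoch of $T=O_\varepsilon(L/M)$ pulses.

**Proof sketch.** As in fractional paging [12], we first design storage probabilities and then realize them at random. Let $p(f)$ be the rescaled probability of storing $f$. The jammer uses the potential
$$\Gamma(p)=\int\psi\Big(\frac1L\sum_f\min\{p(f),h\}\Big)dh,$$
where $\psi$ is a smoothed version of $(s^{-1/2}-1)_+$. Its replay probabilities ensure that each radar action either risks a hit or lowers $\Gamma$. Integration by parts bounds the combined gain from below, uniformly in $p$, by nearly $\int_0^1(s^{-1/2}-1)\,ds=1$. See Appendices C and D.

**Proof of Theorem 1.** Theorems 3 and 4 give the lower bounds. Theorem 2 gives the upper bound in (b). In (a), independent uniform hopping gives $V\le1/L$, which suffices if $r>L/2$. If $r\le L/2$, Theorem 2 also gives $V\le Mr\cdot(3/w)\cdot(4/L)$. ∎

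### C. Jammers with Arbitrary Processing

A digital jammer could store sums or compressed versions of its recordings. To cover this, give each label $f\in\mathcal F$ a secret waveform $x_f$, and let these be independent random elements of a finite set. Fix a relation "signal $z$ *matches* waveform $x$" such that
$$\Pr(z\text{ matches }x_f)\le2^{-\ell}\quad\text{for every fixed }z\text{ and }f.\tag{1}$$
For example, let $x_f$ be uniform on $\{\pm1\}^q$, and let a real $z\ne0$ match $x$ when $|z^{\mathsf T}x|\ge\gamma\|z\|\|x\|$. Hoeffding's inequality gives (1) with $\ell=\gamma^2q/(2\ln2)-1$.

**Definition 3 ($S$-bit jammer).** The jammer has an $S$-bit state and an unlimited random seed independent of the waveforms. In each subpulse it emits a signal determined by its state, its seed and the time. It then updates its state as an arbitrary function of these and of the transmitted label and waveform. The set $\mathcal B_{n,m}$ consists of the labels whose waveforms the signal matches.

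Algorithm 1 fails against such jammers. Take $M=1$ and distinct $\ell$-bit waveforms, with equality as matching. A jammer that keeps the XOR of all waveforms and a running XOR recovers the last waveform of each phase after the first. It attains rate $1/L$ with $2\ell$ bits. This is the subset technique used in [9]. The next algorithm avoids exhausting the deck.

> **Algorithm 2: Age-Weighted Hopping** ($w=L$). Set $T=\lceil L/M\rceil$ and $g_1(f)=T$ for all $f$. In pulse $n$:
> 1. Draw $M$ labels successively without replacement, with probabilities proportional to $g_n$. If all remaining weights vanish, draw uniformly.
> 2. Set $g_{n+1}(f)=0$ if $f$ was transmitted or belongs to some $\mathcal B_{n,m}$. Otherwise set $g_{n+1}(f)=\min\{g_n(f)+1,T\}$.

**Theorem 5 (Bound for Algorithm 2).** Let $w=L$ and $r+2M<L$.

(a) Against every multi-tone repeater with storage $r$, the long-run hit rate is at most $2Mr/(L-r-2M)^2$.

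(b) Suppose that (1) holds with $\ell>2\log_2(2L)$, and that
$$r\ge\frac{S+(L+4)\log_2(L+1)}{\ell-2\log_2(2L)}.\tag{2}$$
Then the same bound, plus $L^{-3}$, holds against every $S$-bit jammer.

**Proof sketch.** Emitting a label of age $g$ requires information that has been stored for $g$ pulses. The emitted ages therefore total at most $r$ per pulse on average, while all ages together total about $L^2/(2M)$ or more when $r+M\ll L$. See Appendix E.

**Corollary 1.** Let $w=L$, let the waveforms be uniform $\ell$-bit strings, and let matching be equality, with silence allowed. Suppose that $\ell/\log L$, $S/(L\log L)$ and $S/\ell$ tend to infinity, and that $MS/(\ell L)\to0$. Then the minimax hit rate against $S$-bit jammers lies between
$$(1-o(1))\frac{MS}{\ell L^2}\quad\text{and}\quad(2+o(1))\frac{MS}{\ell L^2}.$$

*Proof.* The upper bound is Theorem 5(b). The jammer of Theorem 4 needs only $r$ waveforms, the labels transmitted in the current epoch, and $O(1)$ flags per label. This is $r\ell+O_\varepsilon(L\log L)$ bits, so it can take $r=(1-o(1))S/\ell$. With probability at least $1-L^22^{-\ell}$ the waveforms are distinct, and then Theorem 4 applies conditionally on them. ∎

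## V. Numerical Illustration

Table I evaluates the proved long-run bounds for $M=4$, $r=8$ and $w=L$. These are not simulation results. The bound for uniform hopping assumes a single-tone jammer, while the other two allow multi-tone repeaters.

| $L$ | Uniform hopping | Algorithm 1 | Algorithm 2 |
|---|---|---|---|
| 256 | $3.9\times10^{-3}$ | $5.2\times10^{-4}$ | $1.1\times10^{-3}$ |
| 1024 | $9.8\times10^{-4}$ | $3.1\times10^{-5}$ | $6.3\times10^{-5}$ |
| 4096 | $2.4\times10^{-4}$ | $1.9\times10^{-6}$ | $3.8\times10^{-6}$ |

*Table I. Upper bounds on the hit rate, rounded to two digits.*

## VI. Conclusion

Against a single-tone repeater, the gain over blind hopping is governed by the ratio $w/(Mr)$, however the jammer makes its decisions. Under full monitoring and for $1\ll r\ll L/M$, the minimax hit rate is asymptotically $Mr/L^2$. The results assume error-free monitoring and are useful when the hop set is large compared with the jammer's storage. The exact constants remain open for bounded $r$, for partial monitoring, for $Mr$ comparable to $L$, and for $S$-bit jammers.

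## Appendix

### A. Proof of Theorem 2

**(Stale carriers)** Fix a phase, and condition on the earlier play and the jammer's randomness. Call a carrier *stale* if it is stored at the start of the phase, and *clean* otherwise. Regard transmitted carriers as leaving the deck one at a time, and let $\mathcal D_t$ be the deck just before subpulse $t$.

A carrier in $\mathcal D_t$ has not been transmitted in this phase, so it can be emitted only if it is stale. Thus only stale carriers are hit, each at most once, and clean carriers leave the deck only by transmission. A completed phase therefore has at least $L-r-M+1$ subpulses. At most $1+MN/(L-r-M+1)$ phases begin, so it remains to bound the probability that a fixed stale carrier $f$ is hit.

**(A supermartingale)** At subpulse $t$, condition on all earlier pulses and on the carriers already transmitted in the current pulse. This determines $\mathcal D_t$ and the emission $\mathcal B_t$, and leaves the order of $\mathcal D_t$ uniform. Let $c_t$ count the clean carriers in $\mathcal D_t$, and put
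$$Z_t=\frac{\mathbb 1(f\in\mathcal D_t)}{c_t+1},$$
with $Z_t=0$ after the phase. If $f\in\mathcal D_t$, $|\mathcal D_t|=d$ and $c_t=c$, the conditional mean of $Z_{t+1}$ is at most
$$\frac{\mathbb 1(c\ge1)}{d}+\frac{d-c-1}{d(c+1)}\le\frac1{c+1}.$$
So $Z$ is a supermartingale, with initial value at most $1/(L-r+1)$.

**(Bounding the attempts)** Call $t$ an *attempt* if it is the first subpulse of its pulse with $f\in\mathcal B_t\cap\mathcal D_t$. Let $m$ be its position in the pulse. The conditional probabilities that $f$ is transmitted and that $f$ is monitored in this pulse are, respectively,
$$\alpha_t=\frac{M-m+1}{|\mathcal D_t|},\qquad \pi_t=\min\Big\{1,\frac{w-m+1}{|\mathcal D_t|}\Big\}.$$
The probability that $f$ is hit is at most $\mathbb E\sum\alpha_t$, with the sum over attempts.

A monitored attempt removes $f$ from the deck. Hence $\mathbb E\sum\pi_t\le1$, and at most one attempt has $\pi_t=1$. That attempt occurs at a stopping time and has $\alpha_t\le MZ_t$. By optional stopping it contributes at most $M/(L-r+1)$. The other attempts satisfy $\alpha_t\le(M/w)\pi_t$ and contribute at most $M/w$. They do not occur when $w=L$. Summing over stale carriers and phases proves the theorem. ∎

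### B. Proof of Theorem 3

**(The jammer)** Put $P=\lceil4w/M\rceil$ and $r'=\min\{r,P\}$. In each epoch, draw $t_1,\dots,t_{r'}$ independently and uniformly from its $MT$ subpulses. Register $j$ records the carrier sent at $t_j$. For each pulse, draw an independent uniform $I_n\in[P]$. If $I_n=j\le r'$, emit the content of register $j$ in all subpulses of that pulse later than $t_j$. Otherwise stay silent.

**(A comparison run)** Condition on the play before the epoch and fix $j$. Consider the run with the same randomness in which register $j$ never emits. This run is independent of $t_j$.

In this run, let $a_t$ be the carrier of subpulse $t$ and $n(t)\in[T]$ its pulse. Let $t^+$ be the next subpulse of the epoch with the same carrier. If there is none, put $t^+=\infty$ and $n(t^+)=T+1$. Define
$$\mathcal N_t=\{n:\ n(t)\le n<n(t^+),\ a_t\in\mathcal W_n\}.$$
At most $L$ subpulses have $t^+=\infty$. For each carrier the ranges $[n(t),n(t^+))$ are disjoint, so $\sum_t|\mathcal N_t|\le wT$.

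Suppose that $t_j=t$, that $t^+<\infty$, and that $I_n\ne j$ for all $n\in\mathcal N_t$. By induction, the radar receives the same feedback in both runs before pulse $n(t^+)$. It therefore sends $a_t$ at $t^+$ in the true run too. Register $j$ then scores a hit if $I_{n(t^+)}=j$.

**(Averaging)** In the comparison run, $I_n$ is independent of the earlier indices and of the radar's choices up to and including pulse $n$. Hence
$$\Pr(j\text{ scores}\mid t_j=t)\ge\frac1P\Big(\Pr(t^+<\infty)-\frac{\mathbb E|\mathcal N_t|}{P}\Big).$$
The average over $t$ is at least
$$\frac1P\Big(1-\frac L{MT}-\frac w{MP}\Big)\ge\frac1{2P}.$$
Different registers score in different pulses, so the expected fraction of hits is at least $r'/(2PMT)$. Finally, $MT\le5L$ and $P\le5w/M$. ∎

### C. Proof of Theorem 4

Implied constants depend only on $\varepsilon$, and $o(1)$ refers to $\delta\to0$. Put
$$\eta=M/L,\qquad\rho=(1-\varepsilon)r/L.$$
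Each of $\eta$, $\rho$ and $\rho M$ is at most $\delta$.

**(Choosing the potential)** For $\theta\in(0,1/2)$ and $s\ge0$, define
$$\varphi(s)=\tfrac12\max\{s,\theta\}^{-3/2}\min\{1,(1-s)_+/\theta\},$$
$$\psi(s)=(1-2\varepsilon)\int_s^\infty\varphi,\qquad\omega(s)=1+\psi(s)+2s\psi'(s).$$
The function $\psi$ is convex and nonincreasing, has a Lipschitz derivative, and vanishes on $[1,\infty)$.

For $s\le1$ and $\sigma=\max\{s,\theta\}$, we have $2s\varphi(s)\le\sigma^{-1/2}$ and $\int_s^1\varphi\ge\sigma^{-1/2}-(1-\theta)^{-1/2}$. Thus $\omega\ge1-(1-2\varepsilon)(1-\theta)^{-1/2}$. Also, $\int_0^1\psi\ge(1-2\varepsilon)(\sqrt{1-\theta}-\sqrt\theta)$. Fix $\theta$ so small that
$$\omega\ge\varepsilon,\qquad\int_0^1\psi\ge1-3\varepsilon.\tag{3}$$
Define the constants
$$\kappa_0=-\psi'(0),\quad A_0=\frac1\varepsilon,\quad\beta_0=\frac{\varepsilon}{1+A_0},\quad c_0=\sqrt{\frac{2A_0}{\beta_0}},\quad\bar h=(1+2\kappa_0)c_0.$$

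Write $\langle\cdot\rangle$ for the average over $\mathcal F$. A *profile* is a vector $p\in[0,\bar h]^{\mathcal F}$ with $\langle p\rangle\le1$. For a profile and $h\in[0,\bar h]$, put
$$s(h)=\langle\min\{p,h\}\rangle,\qquad\Gamma(p)=\int_0^{\bar h}\psi(s(h))\,dh,$$
$$\kappa(h)=-\psi'(s(h)),\qquad u(h)=\int_h^{\bar h}\kappa,\qquad K(h)=\int_h^{\bar h}u,$$
$$A=\min\{K(0),A_0\},\qquad Y(h)=(A-K(h))_+.$$
Then $0\le\Gamma\le\bar h\psi(0)$ and $0\le\kappa\le\kappa_0$. Since $Y(0)=0$ and $u\le\kappa_0\bar h$,
$$0\le Y(h)\le\min\{A_0,\ \kappa_0\bar h\,h\}.\tag{4}$$

**Lemma 1.** Every profile satisfies $A-\langle Y(p)u(p)\rangle\ge1-4\varepsilon$.

The proof is in Appendix D.

**(Updating the profile)** Start each epoch at $p_1=0$. Let $Y_n$ be the function $Y$ of $p_n$, and let $\mathcal A_n$ be the set of carriers in pulse $n$. Define
$$\tilde p(f)=\begin{cases}\bar h,&f\in\mathcal A_n,\\ p_n(f)-\eta Y_n(p_n(f)),&f\notin\mathcal A_n.\end{cases}$$
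By (4), $\tilde p\ge0$ for small $\delta$. Let $p_{n+1}=\min\{\tilde p,\tau\}$, where $\tau\le\bar h$ is the largest level at which this vector has mean at most 1. The truncation changes $s(h)$ only where both the old and the new value are at least 1. Hence $\Gamma(p_{n+1})=\Gamma(\tilde p)$, with $\Gamma(\tilde p)$ given by the same formula.

The functions $s$ of $p_n$ and $\tilde p$ differ by at most $\eta(\bar h+A_0)$. Moreover, $\int_0^{\bar h}\kappa(h)\min\{x,h\}\,dh=K(0)-K(x)$ for $x\in[0,\bar h]$. Expand first $\psi$ and then $K$, using $K(\bar h)=0$ and $Yu\ge0$. With $K,u,Y$ those of $p_n$, this gives
$$\begin{aligned}\Gamma(p_{n+1})-\Gamma(p_n)&=\langle K(\tilde p)-K(p_n)\rangle+O(\eta^2)\\&\le\eta\langle Y(p_n)u(p_n)\rangle-\frac1L\sum_{f\in\mathcal A_n}K(p_n(f))+O(\eta^2).\end{aligned}$$
Apply $K\ge A-Y$, Lemma 1 and $A\le A_0$. The quantity
$$\Lambda_n=\sum_{f\in\mathcal A_n}Y_n(p_n(f))+A_0(M-|\mathcal A_n|)$$
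then satisfies
$$\Lambda_n\ge M(1-4\varepsilon-O(\eta))+L\big(\Gamma(p_{n+1})-\Gamma(p_n)\big).$$
Take $T=\lceil\bar h\psi(0)/(\varepsilon\eta)\rceil$, so that $MT=\Theta(L)$. For small $\delta$ and **every** sequence of radar actions,
$$\sum_{n=1}^T\Lambda_n\ge(1-6\varepsilon)MT.\tag{5}$$

**(An ideal jammer)** We first ignore the storage limit. Let $\mathcal C_n$ be the stored set at the start of pulse $n$, with $\mathcal C_1=\emptyset$, and put $y_n(f)=\rho\eta Y_n(p_n(f))$. The jammer uses fresh independent coins in the following steps.

1. Before the pulse, put each $f\in\mathcal C_n$ into a set $\mathcal E_n$ with probability $\eta Y_n(p_n(f))/p_n(f)$.
2. With probability $1-\varepsilon$, emit $\mathcal E_n$ throughout the pulse if $|\mathcal E_n|=1$, and otherwise stay silent. With the remaining probability $\varepsilon$, choose a uniform $i\in[M]$, record $a_{n,i}$ in a spare register, and emit it for the rest of the pulse.
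3. At the first transmission of each $f\in\mathcal A_n$ in the pulse, make a new copy with probability $\rho\bar h$.
4. After the pulse, clear the spare register and delete the old copies of carriers in $\mathcal A_n$. Keep each new copy with probability $p_{n+1}(f)/\bar h$. Keep each $f\in\mathcal C_n\setminus\mathcal A_n$ with probability $\rho p_{n+1}(f)/q_n(f)$, where
$$q_n(f)=\begin{cases}1,&f\in\mathcal E_n,\\ \dfrac{\rho p_n(f)-y_n(f)}{1-y_n(f)},&f\notin\mathcal E_n.\end{cases}$$

These are valid probabilities for small $\delta$. In particular, $q_n(f)\ge\rho p_n(f)-y_n(f)\ge\rho p_{n+1}(f)$ for $f\notin\mathcal A_n$. A zero denominator occurs with probability zero.

Let $\mathfrak G_n$ be generated by the radar's randomness, the play before the epoch, and the earlier sets $\mathcal E_i$ and Step 2 coins. It determines everything the radar has observed, and hence $a_n$, $p_n$ and $p_{n+1}$. We claim that

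> given $\mathfrak G_n$, the events $\{f\in\mathcal C_n\}$ are independent, with probabilities $\rho p_n(f)$.

This holds for $n=1$. If it holds for $n$, the events $\{f\in\mathcal E_n\}$ are conditionally independent with probabilities $y_n(f)$. Conditioning further on $\mathcal E_n$ leaves the memberships in $\mathcal C_n$ independent, with probabilities $q_n(f)$. Steps 3 and 4 then give the claim for $n+1$.

**(Counting hits)** Define
$$X_n=(1-\varepsilon)\,\mathbb 1(|\mathcal E_n|=1,\ \mathcal E_n\subseteq\mathcal A_n)+\rho\eta A_0(M-|\mathcal A_n|).$$
Exactly $M-|\mathcal A_n|$ positions of the pulse have a carrier that recurs later in it. Also, $\rho\eta A_0\le\varepsilon/M$ for small $\delta$. Therefore the number of hits in pulse $n$, averaged over its Step 2 coins, is at least $X_n$.

Since $\sum_fy_n(f)\le\rho MA_0=o(1)$, we have $\Pr(\mathcal E_n=\{f\}\mid\mathfrak G_n)\ge(1-o(1))y_n(f)$. By (5),
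$$\mathbb E\sum_{n=1}^TX_n\ge(1-o(1))(1-\varepsilon)(1-6\varepsilon)\,\rho\eta MT.\tag{6}$$
Note that $\rho\eta MT=\Theta(\eta r)$.

**(Enforcing the storage limit)** Say that the ideal run *overflows* when the number of old and new copies reaches $r$, not counting the spare register. The real jammer follows the ideal one until this would happen. It then erases its storage and stays silent for the rest of the epoch. It is a single-tone repeater with storage $r$.

Let $O_n$ be the event that the ideal run overflows by the end of pulse $n$. Given $\mathfrak G_n$, the number of copies before any subpulse of pulse $n$ is a sum of independent Bernoulli variables. Its mean is at most $\rho L+\rho\bar hM\le(1-\varepsilon/2)r$. By the Chernoff bound, it is at least $r-1$ with probability $e^{-\Omega(r)}$. A first overflow also requires a success of the fresh coin in Step 3. Thus
$$\Pr(O_T)\le MT\rho\bar h\,e^{-\Omega(r)}=O(re^{-\Omega(r)})=o(1).$$

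Outside $O_n$ the two runs agree through pulse $n$. The Step 2 coins of pulse $n$ are independent of $(O_n,\mathcal E_n,a_n)$. So the real expected number of hits is at least
$$\mathbb E\sum_nX_n-\mathbb E\sum_nX_n\mathbb 1(O_n).$$

Let $R$ count the new copies made in the epoch. It is stochastically dominated by a binomial variable with mean $MT\rho\bar h=O(r)$, so $\mathbb ER^2=O(r^2)$. A copy is deleted when its carrier is sent in a later pulse, so $\sum_n|\mathcal C_n\cap\mathcal A_n|\le R$. Given $(\mathfrak G_n,\mathcal C_n,O_n)$, each Step 1 coin of pulse $n$ succeeds with probability at most $\eta\kappa_0\bar h$, by (4). Hence
$$\mathbb E\sum_nX_n\mathbb 1(O_n)\le\eta\kappa_0\bar h\,\mathbb E[R\,\mathbb 1(O_T)]+\rho\eta A_0MT\Pr(O_T).$$
By the Cauchy–Schwarz inequality this is $o(\eta r)$. Subtracting it from (6) and dividing by $MT$ leaves at least $(1-8\varepsilon-o(1))Mr/L^2$. ∎

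### D. Proof of Lemma 1

Put $\beta=\psi(s(\bar h))$, and recall that $s(\bar h)=\langle p\rangle\le1$.

**(Case $\beta>\beta_0$)** Convexity and $\psi(1)=0$ give $\kappa(h)\ge\kappa(\bar h)\ge\beta>\beta_0$. Hence $K(h)\ge\beta_0(\bar h-h)^2/2\ge A_0$ for $h\le\bar h-c_0$. So $A=A_0$, and $Y$ vanishes on $[0,\bar h-c_0]$. Above that level, $Yu\le A_0\kappa_0c_0$. Markov's inequality gives
$$\langle Y(p)u(p)\rangle\le\frac{A_0\kappa_0c_0}{\bar h-c_0}=\frac{A_0}2.$$
The claim follows because $A_0/2\ge1$.

**(Case $\beta\le\beta_0$)** Let $h_0$ be the smallest point with $K(h_0)=A$. Then $Y=0$ on $[0,h_0]$, $Y'=u$ on $(h_0,\bar h)$, and $Y(\bar h)=A=\int_{h_0}^{\bar h}u$. Almost everywhere, $s'(h)=\langle\mathbb 1(p>h)\rangle\in[0,1]$. With integrals over $[h_0,\bar h]$,
$$\langle Y(p)u(p)\rangle=\int(Yu)'s'=\int u^2s'+\int Y\,(\psi\circ s)'.$$
Integration by parts gives
$$\int u^2s'=-u(h_0)^2s(h_0)-2\int u\,s\,\psi'(s),\qquad\int Y\,(\psi\circ s)'=A\beta-\int u\,\psi(s).$$
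Therefore
$$A-\langle Y(p)u(p)\rangle\ge\int_{h_0}^{\bar h}u(h)\,\omega(s(h))\,dh-A\beta.\tag{7}$$

If $A=A_0$, then by (3) the right side is at least $\varepsilon A_0-A_0\beta_0\ge1-\varepsilon$.

Otherwise $h_0=0$. Since $s'\le1$, we have $u(h)\ge\int_h^{\bar h}\kappa s'=\psi(s(h))-\beta\ge0$. Using $s'\le1$ again, and $\psi\le\beta$ on $[s(\bar h),1]$,
$$\int_0^{\bar h}u\,\omega(s)\,dh\ge\int_0^{s(\bar h)}(\psi-\beta)\,\omega\ge\int_0^1(\psi-\beta)\,\omega.$$
As functions of $s$, we have $\psi\omega=\psi+(s\psi^2)'$ and $\omega=1-\psi+2(s\psi)'$. Thus $\int_0^1\psi\omega=\int_0^1\psi\ge1-3\varepsilon$ and $\int_0^1\omega\le1$. The right side of (7) is at least $1-3\varepsilon-(1+A_0)\beta_0=1-4\varepsilon$. ∎

### E. Proof of Theorem 5

Say that a label is *emitted* in a subpulse if it belongs to $\mathcal B_{n,m}$, and that it *appears* if it is emitted or transmitted. Let $Q_i$ count the labels that are emitted during pulses $i,\dots,i+T$ without having been transmitted in an earlier subpulse of that window. For a repeater, these labels are stored at the start of pulse $i$, so $Q_i\le r$.

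**(Bounding $Q_i$ for an $S$-bit jammer)** We show that $\Pr(Q_i>r)\le L^{-4}$. Fix the jammer's seed and the radar's random numbers from pulse $i$ onward. Both are independent of the waveforms. The play in the window is then determined by the waveforms and by the pair consisting of the jammer's state and $g_i$. This pair has at most $2^S(L+1)^L$ values.

Fix one value and run the window with random waveforms. It has at most $2L$ subpulses. In each subpulse, first test the jammer's signal against every label that has not yet appeared, one at a time. Then reveal the waveforms of all labels that have appeared.

Given the information so far, the waveforms of labels that have not appeared are independent. Each is conditioned only on failing to match at most $2L$ known signals. So each test succeeds with conditional probability at most
$$\frac{2^{-\ell}}{1-2L2^{-\ell}}\le2^{1-\ell}.$$
There are at most $2L^2$ tests, and $Q_i$ is the number of successes. More than $r$ succeed with probability at most $(4L^22^{-\ell})^{r+1}$. A union bound over the pairs, together with (2), proves the claim.

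**(Total weight)** Call a pulse $n>T$ *good* if $Q_i\le r$ for all $n-T\le i<n$. For $j\in[T]$, we have $g_n(f)\ge j$ exactly when $f$ did not appear in pulses $n-j,\dots,n-1$. If $n$ is good, at most $jM+r$ labels appeared there. So at every draw of a good pulse, the remaining weight is at least
$$\sum_{j=1}^T\big(L-r-(j+1)M\big)_+\ge G:=\frac{(L-r-2M)^2}{2M}.\tag{8}$$

**(Emitted weight)** Let $\mathcal U_n$ be the set of labels emitted in pulse $n$ without having been transmitted earlier in that pulse. Then
$$\sum_{f\in\mathcal U_n}g_n(f)=\sum_{i=n-T}^{n-1}\big|\{f\in\mathcal U_n:\ f\text{ did not appear in pulses }i,\dots,n-1\}\big|.$$
For fixed $i$, the sets on the right are disjoint as $n$ varies, and their elements are counted by $Q_i$. Hence, on every sample path,
$$\sum_{\text{good }n\le N}\ \sum_{f\in\mathcal U_n}g_n(f)\le rN.\tag{9}$$

**(Final bound)** The expectation of $J_N$ equals the expected sum of the conditional hit probabilities, given the waveforms, the jammer's randomness and the earlier draws. In a good pulse, each of these $M$ probabilities is at most $\sum_{f\in\mathcal U_n}g_n(f)/G$, by (8). In any other pulse each is at most 1. By (9),
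$$\frac{\mathbb E[J_N]}{MN}\le\frac rG+T\sup_i\Pr(Q_i>r)+\frac TN.$$
The middle term is zero in (a) and at most $L^{-3}$ in (b). Letting $N\to\infty$ completes the proof. ∎
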